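# Exact Multi-object Matching with Any Fraction of Superspreaders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when permutation synchronization can be solved exactly if some nodes, called superspreaders, have mostly corrupted edges. The existing guarantee treats one superspreader in a graph of average degree above $\sqrt n$, and we first show that its hypothesis needs a correction. We then give a polynomial-time method that tolerates any fixed fraction of superspreaders, with adversarial edges among them, at logarithmic degree. It returns the ground truth alone when that fraction is below one half, and a bounded list containing the ground truth otherwise. Lower bounds show that the required edge probability is optimal, including its leading constant, and that the list cannot be avoided.

## 1 Introduction

Multi-object matching asks for a common labeling of the keypoints of $n$ objects, given unreliable matches between some pairs of them. When each object has the same $m$ keypoints, this is permutation synchronization (PS) [1]. In applications the errors are unevenly spread, since a poor image spoils most of the matches in which it takes part. The wrong matches may also be biased.

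Shi, Li and Lerman [2] captured this with their superspreader model. The graph is $G(n,p)$, and one node has only a fraction $\varepsilon$ of correct edges. Their main theorem [2, Theorem 5.2] states that one iteration of cycle-edge message passing (CEMP) estimates all corruption levels accurately when $np^2\mu^2\varepsilon^2$ is large. Here $\mu$ is the mean corruption level of a bad edge. This leaves open how many superspreaders can be tolerated and how few measurements are needed. We answer both questions.

### 1.1 Relevant Works

CEMP is due to Lerman and Shi [3], and was extended to partial permutations [4] and long cycles [5]. The adversarial theory of [3, 4] requires most triangles through every edge to be clean, which fails at a superspreader. Guarantees at high corruption rates concern uniform corruption [3, 5, 6] or, in the recent work of Huroyan and Lerman [7], corruption with a uniform mean. We know of no extension of the superspreader theorem.

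Node corruption has been studied for approximate recovery in $\mathbb Z_2$ synchronization, with a small fraction of bad nodes [8, 9]. Ghoshal and Louis [10] approximate unique games with a small fraction of outlier nodes. Their running time is exponential in the number of labels, which here is $m!$. Our adversary is modeled on that of Feige and Kilian [11] for planted independent sets. List decoding in such models, and the pruning of lists by overlaps, appear in [12, 13].

We borrow several further tools. The node reweighting is the spectral filter of robust statistics [14]. Enumerating an eigenspace of the label-extended graph is due to Kolla and Tulsiani; see [15]. Local voting after an approximate solution, with a threshold of Hellinger type, is familiar from [16, 17].

Our rank bound, Proposition 2, uses the local-to-global principle of [18, 19]. Its closest relative is an inequality of Anderson, Hopkins, Rajaraman and Steurer [20], whose spectral requirement becomes stronger as the number of labels grows. We need a requirement independent of that number, and a bound linear in it.

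### 1.2 This Work

Our contributions are the following.

- We show that [2, Theorem 5.2] fails when its hypothesis is an average, as it is in its proof (Proposition 1).
- We prove exact recovery with $s\le(1-\alpha)n$ superspreaders, for any fixed $\alpha>0$. The output has at most $\lfloor1/\alpha\rfloor$ solutions. It has just one if $\alpha>1/2$, or if the edges among superspreaders are random (Theorem 4).
- We find the sharp threshold. Suppose a superspreader's measurement is correct with probability $\varepsilon$ and makes any given error with probability at most $b$, for fixed $b<\varepsilon\le1/2$. Then the critical edge probability is
$$p^*=\max\left\{\frac{\log n}{n},\ \frac{\log s}{(n-s)(\sqrt\varepsilon-\sqrt b)^2}\right\}.\tag{1}$$
- We attain this threshold in time polynomial in $n$ and $m$. The main new step repeatedly halves a list of candidate labels using leverage scores.

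Section 2 fixes notation and §3 examines the existing guarantee. The method is in §4, the theorems are in §5, and §6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Permutation Synchronization

Let $\mathscr P_m$ be the group of $m\times m$ permutation matrices. Each node of a graph $G([n],E)$ carries an unknown $P_i^*\in\mathscr P_m$. Each edge carries a measurement $\tilde X_{ij}=\tilde X_{ji}^\top\in\mathscr P_m$ of $X_{ij}^*=P_i^*P_j^{*\top}$. We write
$$\tilde X_{ij}=P_i^*Z_{ij}P_j^{*\top},$$
so an edge is correct exactly when $Z_{ij}=I$.

A solution is *exact* if it equals $(P_i^*R)_{i\in[n]}$ for some $R\in\mathscr P_m$. An exact solution gives, with zero error, the affinities $A^*(i,j)=\langle\tilde X_{ij},X_{ij}^*\rangle/m$ estimated in [2].

### 2.2 Notation and Conventions

We write $\mathbf E$ for the adjacency matrix, $J$ for an all-one matrix, and $d=np$. The inner product of matrices is the Frobenius one, and $\|\cdot\|$ is the operator or Euclidean norm. The number of neighbors of $i$ in a set $B$ is $e(i,B)$, and $e(B',B)=\sum_{i\in B'}e(i,B)$. "W.h.p." means with probability tending to one as $n\to\infty$. Parameters not declared fixed, including $m$, may depend on $n$.

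### 2.3 The Lifted Graph Connection Weight

The *lifted graph*, or label-extended graph, has points $(i,P)\in[n]\times\mathscr P_m$. We say that $(i,P)$ lies above $i$. It is adjacent to $(j,P')$ when $ij\in E$ and $P=\tilde X_{ij}P'$. The adjacency matrix is the graph connection weight matrix of [2], with unit weights, written in the regular representation. We only form its principal submatrices $T_{\mathcal L}$ on sets $\mathcal L$ of polynomial size.

A *partial assignment* $\mathcal C$ is a set with at most one point above each node. Its *domain* is the set of nodes that it labels. A point $(j,P)\in\mathcal C$ casts the *vote* $\tilde X_{ij}P$ at each neighbor $i$ of $j$. We call $\mathcal C$ *consistent* if every vote at a labeled node equals that node's label. Finally, $\operatorname{dist}(\mathcal C,\mathcal C')$ counts the nodes above which $\mathcal C$ and $\mathcal C'$ differ.

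## 3 Limitations of the Existing Guarantee

In the model of [2], only edges at one node $i_0$ are corrupted. Given $P_{i_0}^*$, the $Z_{i_0j}$ are i.i.d. with law $\varepsilon\delta_I+(1-\varepsilon)\mathcal D$. Let $Q$ be the mean of $\mathcal D$, so that $\mu=1-\operatorname{tr}Q/m$. The hypothesis of [2, Theorem 5.2], as used in its proof, is
$$\mathbb E_{R\sim\mathcal D}\langle R,Q\rangle\le\operatorname{tr}Q.\tag{2}$$
The conclusion is that, w.h.p., the output $A$ of CEMP with parameter $\beta_0$ satisfies
$$\|A-A^*\|_\infty\le(2-\varepsilon)\big/\big(2-\varepsilon+\varepsilon e^{\beta_0\mu\varepsilon/2}\big).$$
This bound tends to zero as $\beta_0$ grows, so the following example contradicts it.

**Proposition 1.** *Fix $m\ge5$ and a transposition $\sigma$. Let $p=1$, let all $P_i^*=I$, and draw the $\tilde X_{i_0j}$ independently from $\frac14\delta_I+\frac14\delta_\sigma+\frac12\mathrm{Haar}$. This instance satisfies (2) with $\varepsilon=\frac14+\frac1{2\,m!}$. For all parameters of CEMP,*
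$$\Pr\big(\|A-A^*\|_\infty\ge1/m\big)\ge\tfrac12-o(1).$$

The proof in [2] applies Hoeffding's inequality to the triangles through a bad edge. These triangles share that edge's measurement, so they are dependent. The natural correction is the pointwise condition
$$\langle R,Q\rangle\le\operatorname{tr}Q\quad\text{for every }R\in\operatorname{supp}\mathcal D.\tag{3}$$
Theorem 4(b) below uses a weaker condition than (3).

Reaching (1) requires a different method. When $p\ll n^{-1/2}$, most edges lie in no triangle. Least squares is also unsuitable, as [2] observed. For example, let $m\ge5$ and $\varepsilon=0.2$, and let $\mathcal D$ be uniform on the permutations that exchange 1 and 2. The correct value is then the most likely one. Yet replacing $P_{i_0}^*$ by $P_{i_0}^*(1\,2)$ lowers the least squares cost whenever most edges at $i_0$ are bad.

## 4 The Proposed Method

We first find the clean nodes and their permutations exactly, and then let them vote. The method uses $p$, a lower bound $\alpha$ on the fraction of clean nodes, and a small constant $\theta$.

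### 4.1 Node Reweighting

Let $U_0$ be the set of nodes of degree at most $4d$, and let $w$ be its indicator vector. Put
$$N_w=\operatorname{diag}(w)^{1/2}(\mathbf E-pJ)\operatorname{diag}(w)^{1/2}.$$
While $\|N_w\|>d^{3/4}$, take a unit eigenvector $v$ for an eigenvalue of largest modulus. Replace each $w_i$ by $w_i-tv_i^2$, with the largest $t$ that keeps $w\ge0$.

Since $v$ is supported where $w>0$, each step zeroes another weight. At termination, set $U=\{i:w_i\ge1/2\}$. Then $U\subset U_0$ and
$$\|(\mathbf E-pJ)_{U\times U}\|\le2d^{3/4}.\tag{4}$$

### 4.2 Shortening the Lists of Labels

The next bound holds for arbitrary measurements.

**Proposition 2.** *Let $0<\tau\le1$ and suppose $\|(\mathbf E-pJ)_{U\times U}\|\le\tau^2d/4$. For every $\mathcal L\subset U\times\mathscr P_m$, the matrix $T_{\mathcal L}$ has at most $32\tau^{-4}|\mathcal L|/n$ eigenvalues of modulus greater than $\tau d$.*

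We use $\tau=\theta^2$, and write $\Pi_{\mathcal L}$ for the orthogonal projection onto the corresponding eigenvectors. Its diagonal entries are the *leverage scores*. Proposition 2 implies that few points have a large score.

If many correct labels have a large score, we can discard all the other points. Otherwise, a single row of $\Pi_{\mathcal L}$ exposes a constant fraction of the correct labels. In either case, almost all the missing ones are restored by the operation
$$\Gamma_\eta(\mathcal L)=\{x\in U\times\mathscr P_m:\ x\text{ has at least }\eta d/2\text{ neighbors in }\mathcal L\}.$$

### 4.3 Cleaning and Voting

For a partial assignment $\mathcal C$, define $\Phi(\mathcal C)$ as follows. Node $i$ gets label $P$ if more than $\theta d$ votes of $\mathcal C$ at $i$ equal $P$ and at most $\theta d$ differ from $P$. If no such $P$ exists, $i$ is unlabeled.

A partial assignment is completed by one of two rules. The *plurality rule* gives each unlabeled node its most frequent vote. The *medoid rule* chooses, among the node's votes $Y_1,Y_2,\dots$, one that maximizes $\sum_k\langle Y_j,Y_k\rangle$. Ties and nodes without votes are treated arbitrarily.

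**Algorithm 1.**

1. Compute $U_0$ and $U$ as in §4.1.
2. For each root $r\in U_0$, let $\mathcal B$ be the ball of radius $\ell=\lceil2\log n/\log d\rceil$ about $(r,I)$ in the lifted graph above $U_0$. Set $\mathcal L_0=\Gamma_\theta(\mathcal B)$. While $\mathcal L_t\neq\emptyset$, set
$$\mathcal L_t^+=\{x\in\mathcal L_t:\Pi_{\mathcal L_t}(x,x)>\theta^{-10}/n\},\qquad\mathcal L_{t+1}=\Gamma_\theta(\mathcal L_t^+).$$
For each $x\in\mathcal L_t\setminus\mathcal L_t^+$, record the *short list*
$$\mathcal K=\Gamma_{\theta^{11}}\big(\{y\in\mathcal L_t:\Pi_{\mathcal L_t}(x,y)\ge\theta/n\}\big).$$
3. For each short list $\mathcal K$, take a $(\theta^2\sqrt n/4)$-net of the ball of radius $\sqrt n$ in the range of $\Pi_{\mathcal K}$. For each $z$ in the net and each $k\in[n]$, form
$$\{x\in\mathcal K:(T_{\mathcal K}z)(x)\ge kp-\theta d\}.$$
Keep one point above each node that occurs, and apply $\Phi$ a total of $\lceil\log_2n\rceil$ times. The result is a *candidate* if it is consistent, is fixed by $\Phi$, and has at least $\alpha n$ points.
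4. Scan the candidates. Accept one if its domain shares at most $\theta n/8$ nodes with each domain accepted before it.
5. Complete each accepted candidate by the chosen rule, and output the results.

## 5 Theoretical Guarantees for Many Superspreaders

**Definition 3.** The *multi-superspreader model* has an unknown partition of $[n]$ into $h$ clean nodes $H$ and $s\ge1$ superspreaders $S$. The ground truth is arbitrary.

- Each pair with an endpoint in $H$ is an edge with probability $p$. Edges inside $H$ are correct.
- For $i\in S$ and $j\in H$, the permutation $Z_{ij}$ has an arbitrary unknown law whose atoms are at most $\rho$. These permutations and the above edge indicators are all independent.
- An adversary who sees everything chooses both the edges and the measurements inside $S$.

In the *nonadversarial* variant, pairs inside $S$ are generated independently, under the same rules as pairs between $S$ and $H$. For $i\in S$, let $\nu_i$ be the average of the laws of $Z_{ij}$ over $j\in H$, and let $M_i$ be the mean of $\nu_i$.

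**Theorem 4.** *Fix $\alpha,\delta\in(0,1)$ and $\rho\in[1/2,1)$, and fix $\theta>0$ sufficiently small in terms of them. Assume the model of Definition 3 with $h\ge\alpha n$ and*
$$np\ge(1+\delta)\log n,\qquad(1-\rho)hp\ge(1+\delta)\log s.\tag{5}$$
*For large $n$, Algorithm 1 takes time $c(\theta)(nm)^{O(1)}$ and outputs at most $\lfloor1/\alpha\rfloor$ solutions. W.h.p. one of them is exact, in each of the following cases.*

*(a) The plurality rule is used, $\nu_i(I)\ge\varepsilon>b\ge\nu_i(R)$ for all $i\in S$ and $R\ne I$, and*
$$hp(\sqrt\varepsilon-\sqrt b)^2-(1+\delta)\log(s/\varepsilon)\to\infty.$$

*(b) The medoid rule is used, and for some $\Delta\in(0,1]$ all $i\in S$ satisfy*
$$\nu_i(I)\ge\varepsilon,\qquad\langle I-R,M_i\rangle\ge\Delta\langle I-R,I\rangle\quad\text{for all }R\in\operatorname{supp}\nu_i,$$
*where $hp\min(\varepsilon,\Delta^2)\ge5\log(shp)$.*

*In the nonadversarial variant, w.h.p. only one solution is output, whatever the value of $\alpha$.*

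The exponent in the running time is absolute. We count an eigendecomposition as polynomially many arithmetic operations.

To compare with [2], take $s=1$ with the probability of a correct edge bounded away from one. Condition (3) gives (b) with $\Delta=\varepsilon$, because $M_{i_0}=\varepsilon I+(1-\varepsilon)Q$. It also forces every wrong atom below $1/2$ (see §A.3.5). Above the connectivity threshold, exact recovery therefore holds when $np\varepsilon^2\gtrsim\log(np)$. The probability bound in the proof of [2] needs $np^2\mu^2\varepsilon^2\gtrsim\log(np)$.

Part (a) does not use (3) at all. When $b\le\varepsilon/2$, it also improves $\varepsilon^2$ to $\varepsilon$.

The next theorem applies to all estimators, efficient or not.

**Theorem 5.** *Let $0<b<\varepsilon\le1/2$ and $(m!-1)b\ge1-\varepsilon$. Consider the instances of Definition 3 in which each $Z_{ij}$, for $i\in S$ and $j\in H$, equals $I$ with probability $\varepsilon$ and takes each other value with probability at most $b$. Fix $\alpha,\delta\in(0,1)$ and $k\in\mathbb N$, let $h\ge\alpha n$, and take any estimator that outputs $k$ solutions. Its worst-case probability of including an exact one*

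*(i) tends to zero if $np\le(1-\delta)\log n$;*

*(ii) tends to zero if $s\to\infty$ and $hp(\sqrt\varepsilon-\sqrt b)^2\le(1-\delta)\log s$;*

*(iii) is at most $k/(k+1)$, for every $p$, if $(k+1)h+k\le n$.*

The condition on $m$ says only that such instances exist. By (iii), unique recovery is impossible once $s>n/2$. Part (iii) also shows that the list length $\lfloor1/\alpha\rfloor$ is optimal whenever $1/\alpha$ is not an integer.

**Corollary 6.** *For the instances of Theorem 5 with fixed $\varepsilon$ and $b$, define $p^*$ by (1). If $p\ge(1+\delta)p^*$, then w.h.p. Algorithm 1 with the plurality rule outputs an exact solution among at most $\lfloor1/\alpha\rfloor$. If $p\le(1-\delta)p^*$, every estimator with a bounded list has worst-case success probability $o(1)$.*

## 6 Conclusion

Exact recovery survives any fixed fraction of superspreaders, and the optimal edge probability is attainable in polynomial time. These guarantees concern Algorithm 1, whose constants are far too large for practical use. It remains open whether a simple scheme such as the iterative reweighting of [2], run with long cycles, attains (1). Other open directions are noise among the clean nodes and a vanishing fraction of clean nodes.

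# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Call the stated law $\nu$. Then $\varepsilon=\nu(I)<0.26$, and we take $\mathcal D$ to be $\nu$ conditioned to avoid $I$. The mean of $\nu$ is $M=(I+\sigma)/4+J/(2m)$. It is symmetric, with eigenvalues $1$, $0$ and $1/2$, the last of multiplicity $m-2$. Since $Q=(M-\varepsilon I)/(1-\varepsilon)$,
$$(1-\varepsilon)^2\big(\operatorname{tr}Q-\|Q\|_F^2\big)=\operatorname{tr}\big[(M-\varepsilon I)(I-M)\big]=\tfrac{m-2}2\left(\tfrac12-\varepsilon\right)-\varepsilon>0.$$
This is (2).

Now replace every $\tilde X_{i_0j}$ by $\sigma\tilde X_{i_0j}$. This preserves the law of the data. It also preserves every $\operatorname{tr}(\tilde X_{ij}\tilde X_{jk}\tilde X_{ki})$, and CEMP uses the measurements only through these numbers. However, it changes $A^*(i_0,j)$ from $1$ to $1-2/m$ on each correct edge at $i_0$.

If such an edge exists, the error cannot be below $1/m$ for both data sets. Hence
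$$2\Pr(\|A-A^*\|_\infty<1/m)\le1+(1-\varepsilon)^{n-1}.\qquad\square$$

### A.2 Proof of Proposition 2

Suppose that $r\ge1$ eigenvalues of one sign have modulus above $\tau d$. It suffices to show that $r\le16\tau^{-4}|\mathcal L|/n$.

Let the columns of $V$ be corresponding orthonormal eigenvectors, and let $V_i$ consist of the $L_i$ rows above node $i$. Take polar decompositions $V_i=O_iF_i$, where $F_i=(V_i^\top V_i)^{1/2}$ and $\|O_i\|\le1$. Then $\sum_iF_i^2=I_r$ and $\operatorname{rank}F_i\le L_i$.

For an edge $ij$, the block $T_{ij}$ of $T_{\mathcal L}$ is a partial permutation matrix. So $K=O_i^\top T_{ij}O_j$ has norm at most one, and Cauchy–Schwarz gives
$$\begin{aligned}\big(\operatorname{tr}V_i^\top T_{ij}V_j\big)^2&=\big\langle F_i^{1/2}F_j^{1/2},\,F_i^{1/2}KF_j^{1/2}\big\rangle^2\\&\le\langle F_i,F_j\rangle\operatorname{tr}(F_iKF_jK^\top)\le\langle F_i,F_j\rangle\|F_i\|_F\|F_j\|_F.\end{aligned}$$
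This is the known comparison of fidelity and affinity from quantum information.

Put $F=\sum_iF_i$. We have $\tau dr\le|\operatorname{tr}V^\top T_{\mathcal L}V|$. Apply Cauchy–Schwarz over the edges, and then the spectral hypothesis together with $\sum_i\|F_i\|_F^2=r$:
$$\begin{aligned}(\tau dr)^2&\le\Big(\sum_{i,j\in U}\mathbf E(i,j)\langle F_i,F_j\rangle\Big)\Big(\sum_{i,j\in U}\mathbf E(i,j)\|F_i\|_F\|F_j\|_F\Big)\\&\le\big(p\|F\|_F^2+\tau^2dr/4\big)\cdot2dr.\end{aligned}$$
Thus $\|F\|_F^2\ge\tau^2nr/4$.

On the other hand, $\|Fx\|\le\sum_i\|F_ix\|\le\sqrt n\|x\|$ for every $x$. Also,
$$\operatorname{tr}F\le\sum_i\sqrt{L_i}\|F_i\|_F\le\sqrt{|\mathcal L|r}.$$
Since $F\succeq0$, we get $\|F\|_F^2\le\|F\|\operatorname{tr}F\le\sqrt{n|\mathcal L|r}$. Comparing the two bounds on $\|F\|_F^2$ proves the claim. $\square$

### A.3 Proof of Theorem 4

Let $k_0=\lfloor1/\alpha\rfloor+1$. We take $\theta$ so small that
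$$\theta\le\frac{\alpha^2}{1000},\qquad\binom{k_0}2\theta<k_0\alpha-1,\qquad\theta+\frac{4\theta\log(1/\theta)}{(1-\rho)\alpha}\le\frac\delta4.\tag{6}$$
Throughout, $n$ is sufficiently large, and hence so is $d\ge\log n$.

#### A.3.1 A high-probability event

**Lemma A.1.** *There is an absolute constant $C_0$ such that w.h.p. the following hold.*

- *(G1) $\|(\mathbf E-pJ)_{H\times[n]}\|\le C_0\sqrt d$.*
- *(G2) Every $i\in H$ has degree at most $4d$, and $e(i,H)>2\theta d$.*
- *(G3) For all $i\in S$ and $R\in\mathscr P_m$, more than $2\theta d$ neighbors $j\in H$ of $i$ have $Z_{ij}\ne R$.*
- *(G4) For every $B\subset H$ with $|B|\ge\theta n/16$, fewer than $\theta n/8$ nodes $i\in S$ have $Z_{ij}$ constant over their neighbors $j\in B$.*

*Proof.* By [21, Theorem 5.2], if $np\ge\log n$, then with probability at least $1-1/n$ the adjacency matrix of $G(n,p)$ is within $O(\sqrt{np})$ of its mean in operator norm. The rows indexed by $H$ are distributed as rows of such a matrix. This gives (G1).

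Next, $hp\ge(1+\delta/2)\log n$. This follows from the first inequality in (5) if $s\le n/\log n$, and from the second otherwise.

Let $Y$ be a sum of independent Bernoulli variables with $\mathbb EY\ge\lambda\ge(1-\rho)\alpha d/2$. By (6),
$$\Pr(Y\le2\theta d)\le\theta^{-2\theta d}\,\mathbb E\theta^Y\le e^{2\theta d\log(1/\theta)-(1-\theta)\lambda}\le e^{-(1-\delta/4)\lambda}.\tag{7}$$
Taking $\lambda=(h-1)p$ and a union bound gives the lower bound in (G2), since $(1-\delta/4)(1+\delta/2)>1$. By Chernoff's bound, a given clean node has degree above $4d$ with probability at most $(e^3/4^4)^d\le n^{-2}$.

Suppose (G3) fails at $i$. Then either $i$ has no clean neighbor, or (G3) fails for a most frequent observed value $R=Z_{ij}$. Sum over $j$ and $R$, and apply (7) to the other $h-1$ pairs with $\lambda=(1-\rho)(h-1)p$. The total failure probability is at most
$$s(1+hp)e^{-(1-\delta/4)(1-\rho)(h-1)p}.$$
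This tends to zero, because (5) gives $\log s\le(1-\delta/2)(1-\rho)hp$.

For (G4), fix $B$. The events in question are independent over $i\in S$. Each has probability at most
$$\mathbb E\rho^{\,e(i,B)-1}\le2e^{-(1-\rho)\theta d/16}=:q.$$
Since $q\to0$, the union bound $4^nq^{\theta n/8}$ over $B$ and subsets of $S$ tends to zero. $\square$

We work on this event until the last paragraphs of §A.3.4. Property (G1) has two standard consequences. For $B\subset H$ and any $B'$,
$$\big|e(B,B')-p|B||B'|\big|\le C_0\sqrt{d|B||B'|}.\tag{8}$$
Applying the matrix in (G1), or its transpose, to the indicator of $B$ gives
$$\#\big\{i:\ \big|e(i,B)-p|B|\big|\ge\eta d\big\}\le\frac{C_0^2|B|}{\eta^2d}.\tag{9}$$
Here either $B$ is arbitrary and $i$ ranges over $H$, or $B\subset H$ and $i$ ranges over $[n]$.

**Lemma A.2.** $|H\setminus U|\le2C_0^2n/\sqrt d$.

*Proof.* Initially $w=1$ on $H$, by (G2). In each step, the eigenvector equation and (G1) give $\|v_H\|\le C_0\sqrt d/d^{3/4}$. So at most a fraction $C_0^2/\sqrt d$ of the removed weight comes from $H$. The total removed weight is at most $n$, and each node of $H\setminus U$ loses more than $1/2$. $\square$

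#### A.3.2 Running time

A point above $U_0$ has at most $4d$ neighbors. Hence
$$|\Gamma_\eta(\mathcal L)|\le8|\mathcal L|/\eta\quad\text{and}\quad\|T_{\mathcal L}\|\le4d$$
for all sets used by the algorithm. In particular $|\mathcal L_0|\le n^{3+o(1)}$, because $|\mathcal B|\le(5d)^\ell$.

By (4) and Proposition 2, $\operatorname{tr}\Pi_{\mathcal L}\le32\theta^{-8}|\mathcal L|/n$. Therefore
$$|\mathcal L_t^+|\le32\theta^2|\mathcal L_t|,\qquad|\mathcal L_{t+1}|\le256\theta|\mathcal L_t|\le|\mathcal L_t|/2.$$
Each loop in Step 2 thus ends after $O(\log n)$ rounds.

A projection satisfies $\sum_y\Pi(x,y)^2=\Pi(x,x)$. So for $x\notin\mathcal L_t^+$, at most $\theta^{-12}n$ entries in row $x$ are at least $\theta/n$. Every short list therefore has
$$|\mathcal K|\le8\theta^{-23}n,\qquad\operatorname{rank}\Pi_{\mathcal K}\le256\theta^{-31}.$$
A cubic grid gives nets whose size depends only on $\theta$. All remaining operations are polynomial in $n$ and $m$.

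#### A.3.3 The clean nodes form a candidate

For $R\in\mathscr P_m$, let $\mathcal H_R=\{(i,P_i^*R):i\in H\}$. In the lifted graph, this set induces a copy of $G[H]$. Fix a root $r\in H$, and let $\mathcal H$ be the copy containing $(r,I)$. Say that $\mathcal L$ *covers* if $|\mathcal H\setminus\mathcal L|\le nd^{-1/4}$.

For $\eta\in\{\theta,\theta^{11}\}$,
$$|\mathcal L\cap\mathcal H|\ge\eta n\quad\Longrightarrow\quad\Gamma_\eta(\mathcal L)\text{ covers}.\tag{10}$$
Indeed, by (9), all but $O(n/d)$ points of $\mathcal H$ have at least $\eta d/2$ neighbors in $\mathcal L\cap\mathcal H$. By Lemma A.2, all but $O(n/\sqrt d)$ lie above $U$.

**Lemma A.3.** *Some short list covers.*

*Proof.* Let $B_t$ be the ball of radius $t$ about $r$ in $G[H]$. If $|B_{t+1}|<\theta n$, then (G2) and (8) give
$$2\theta d|B_t|\le e(B_t,B_{t+1})\le\theta d|B_t|+C_0\sqrt{d|B_t||B_{t+1}|},$$
so $|B_{t+1}|\ge\sqrt d\,|B_t|$. Since $d^{\ell/2}\ge n$, we must have $|B_\ell|\ge\theta n$. By (10), $\mathcal L_0$ covers.

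The loop ends with the empty set. So there is a $t$ for which $\mathcal L_t$ covers and $\mathcal L_{t+1}$ does not. By (10), $|\mathcal L_t^+\cap\mathcal H|<\theta n$.

Write $\Pi=\Pi_{\mathcal L_t}$, and let $f$ be the indicator of $\mathcal H\cap\mathcal L_t$. By (8) and the definition of $\Pi$,
$$\alpha^2dn/2\le f^\top T_{\mathcal L_t}f\le4d\|\Pi f\|^2+\theta^2dn.$$
Hence $\|\Pi f\|\ge3\sqrt{\theta n}$.

Let $g$ be the indicator of $\mathcal F=(\mathcal H\cap\mathcal L_t)\setminus\mathcal L_t^+$. Then $\|f-g\|\le\sqrt{\theta n}$, so $g^\top\Pi g\ge4\theta n$. Since $|\mathcal F|\le n$, some $x\in\mathcal F$ satisfies
$$\sum_{y\in\mathcal F}\Pi(x,y)\ge4\theta.$$
Terms below $\theta/n$ contribute at most $\theta$. Every term is at most $\sqrt{\Pi(x,x)\Pi(y,y)}\le\theta^{-10}/n$. So at least $3\theta^{11}n$ points $y\in\mathcal F$ have $\Pi(x,y)\ge\theta/n$. By (10), the short list recorded for $x$ covers. $\square$

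**Lemma A.4.** *Some partial assignment formed in Step 3, before $\Phi$ is applied, is within distance $\theta n/2$ of $\mathcal H$.*

*Proof.* Take a covering short list $\mathcal K$ and write $T=T_{\mathcal K}$. Let $f$ be the indicator of $\mathcal H\cap\mathcal K$, and let $B\subset H$ be the nodes below this set. Choose $k=h$ and a net point $z$ nearest to $\Pi_{\mathcal K}f$. Then
$$\|Tz-Tf\|\le4d\|z-\Pi_{\mathcal K}f\|+\theta^2d\sqrt n\le2\theta^2d\sqrt n.$$

Call a node $i$ *regular* if the quantities $|e(i,B)-p|B||$ and $|e(i,H)-ph|$ are at most $\theta d/4$, and so is $|(Tz-Tf)(x)|$ for every $x\in\mathcal K$ above $i$. By the last display and (9), at most $64\theta^2n+o(n)$ nodes are not regular.

Let $x\in\mathcal K$ lie above a regular node $i$.

- If $x\in\mathcal H$, then $(Tf)(x)=e(i,B)\ge hp-\theta d/2$. Hence $(Tz)(x)\ge hp-3\theta d/4$, and $x$ is selected.
- If $x\notin\mathcal H$, then $(Tf)(x)\le e(i,H)-2\theta d$. For $i\in S$ this follows from (G3). For $i\in H$ the left side is zero, and (G2) applies. Hence $(Tz)(x)\le hp-3\theta d/2$, and $x$ is not selected.

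Errors thus occur only at nonregular nodes and on $H\setminus B$. Their number is at most $64\theta^2n+o(n)\le\theta n/2$. $\square$

**Lemma A.5.** *If $\operatorname{dist}(\mathcal C,\mathcal H_R)\le\theta n/2$, then $\operatorname{dist}(\Phi(\mathcal C),\mathcal H_R)\le\frac12\operatorname{dist}(\mathcal C,\mathcal H_R)$.*

*Proof.* Let $B$ be the set of nodes where $\mathcal C$ and $\mathcal H_R$ differ.

Suppose $i\in H$ and $e(i,B)\le\theta d$. By (G2), more than $\theta d$ votes at $i$ equal $P_i^*R$. Any other vote comes from $B$. So $\Phi$ gives $i$ the label $P_i^*R$.

Suppose $i\in S$ and $e(i,B\cap H)\le\theta d$. By (G3), more than $\theta d$ votes at $i$ differ from any given label. So $\Phi$ leaves $i$ unlabeled.

Since $p|B|\le\theta d/2$, two applications of (9) bound the number of remaining nodes by $8C_0^2|B|/(\theta^2d)\le|B|/2$. $\square$

By Lemmas A.4 and A.5, one of the assignments in Step 3 becomes $\mathcal H$ after $\lceil\log_2n\rceil$ applications of $\Phi$. This set is consistent, is fixed by $\Phi$, and has $h\ge\alpha n$ points. It is therefore a candidate.

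#### A.3.4 Selection of the candidates

We first note that every $B'\subset H$ with $|B'|\ge\theta n/8$ has a connected component missing at most $\theta n/24$ of its nodes. Otherwise its components could be grouped into two sets, each of size at least $\theta n/24$. These sets have no edge between them, which contradicts (8).

**Lemma A.6.** *A candidate $\mathcal C$ whose domain $C$ satisfies $|C\cap H|>\theta n/8$ equals $\mathcal H_R$ for some $R$.*

*Proof.* Let $B$ be the large component of $C\cap H$, so $|B|\ge\theta n/16$. By consistency, the labels on $B$ are $P_j^*R$ for a single $R$. Consistency also makes $Z_{ij}$ constant over the neighbors $j\in B$ of each $i\in C\cap S$. Thus $|C\cap S|<\theta n/8$ by (G4).

It follows that $|C\setminus B|\le\theta n/6$ and $|B|\ge(\alpha-\theta)n\ge2\theta n$. By (9), all but $o(n)$ nodes $i\in H$ have $e(i,B)>\theta d$ and $e(i,C\setminus B)\le\theta d$. These nodes have label $P_i^*R$ in $\Phi(\mathcal C)=\mathcal C$. Hence
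$$\operatorname{dist}(\mathcal C,\mathcal H_R)\le\theta n/8+o(n)\le\theta n/2.$$
As $\mathcal C$ is fixed by $\Phi$, Lemma A.5 forces this distance to be zero. $\square$

Consequently, Step 4 accepts the first candidate of the form $\mathcal H_R$. It accepts fewer than $k_0$ candidates in total. Indeed, by (6), the union of $k_0$ accepted domains would have size at least
$$k_0\alpha n-\binom{k_0}2\theta n/8>n.$$

Now consider the nonadversarial variant. The whole graph is $G(n,p)$, so w.h.p. the statement about components also holds for subsets of $S$. Writing labels as $P_i^*Y_i$, consistency reads $Y_i=Z_{ij}Y_j$.

Fix disjoint $S_1,S_2\subset S$ of size $\lceil\theta n/8\rceil$, and condition on the edges and the $Z_{ij}$ inside $S_1$. Suppose the largest component $B$ of $S_1$ has at least $\theta n/16$ nodes and admits consistent labels $Y_j$. These labels are unique up to a common right factor. For $i\in S_2$, the events that $Z_{ij}Y_j$ is constant over the neighbors $j\in B$ are independent. Each has probability at most $q$, as in Lemma A.1.

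The union bound $4^nq^{\theta n/8}\to0$ shows that w.h.p. no consistent assignment labels $\alpha n/2$ or more superspreaders. Lemma A.6 then applies to every candidate. All candidates have domain $H$, so exactly one is accepted.

#### A.3.5 The final vote

The votes of $\mathcal H_{R_0}$ at $i\in S$ are $P_i^*Z_{ij}R_0$, over the clean neighbors $j$ of $i$. So it suffices to show that the rule, applied to these $Z_{ij}$, has $I$ as its only possible output. We bound the probability of failure without conditioning on the event of Lemma A.1.

**Case (a).** Put $\gamma=(\sqrt\varepsilon-\sqrt b)^2$, $\zeta=\delta/4$ and $b'=\max(b,\zeta^2\varepsilon)$. Then
$$(\sqrt\varepsilon-\sqrt{b'})^2\ge(1-\zeta)^2\gamma\ge\gamma/(1+\delta).$$
Start from the singletons of $\mathscr P_m\setminus\{I\}$, and merge two groups whenever their total $\nu_i$-mass is at most $b'$. At the end, at most one group has mass at most $b'/2$. There are thus at most $3/(\zeta^2\varepsilon)$ groups, each of mass at most $b'$.

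Let $N_\Lambda$ count the observed $Z_{ij}$ in a group $\Lambda$, and let $N_I$ count those equal to $I$. With $t=\sqrt{\varepsilon/b'}>1$,
$$\Pr(N_\Lambda\ge N_I)\le\mathbb E\,t^{N_\Lambda-N_I}\le e^{hp[b'(t-1)+\varepsilon(1/t-1)]}=e^{-hp(\sqrt\varepsilon-\sqrt{b'})^2}.$$
Failure requires $N_\Lambda\ge N_I$ for some node and some group. Its probability is at most
$$\frac{3s}{\zeta^2\varepsilon}\,e^{-hp\gamma/(1+\delta)}\to0.$$

**Case (b).** Node $i$ has no correct vote with probability at most $e^{-hp\varepsilon}$. For $R\in\operatorname{supp}\nu_i\setminus\{I\}$, define
$$\xi_k=\mathbf E(i,k)\,\frac{\langle I-R,Z_{ik}\rangle}{\langle I-R,I\rangle},\qquad k\in H.$$
The denominator counts the nonzero rows of $I-R$. So the fraction lies in $[-1,1]$, and it equals $-1$ when $Z_{ik}=R$. In particular $\Delta\le1-2\nu_i(R)$, as used in §5. Moreover,
$$\sum_k\mathbb E\xi_k\ge hp\Delta,\qquad\sum_k\mathbb E\xi_k^2\le hp.$$

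If an observed $Z_{ij}=R$ scores at least as high as $I$, then $\sum_{k\ne j}\xi_k\le1$. This last event is independent of the pair $ij$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and taking $t=\Delta/2$, we bound its probability by
$$e^{t-t(hp\Delta-1)+t^2hp}\le e^{1-hp\Delta^2/4}.$$
Sum over $i$, $j$ and $R$, using $\sum_{j,R}p\Pr(Z_{ij}=R)\le hp$. The total failure probability is at most
$$se^{-hp\varepsilon}+shp\,e^{1-hp\Delta^2/4}=O\big((shp)^{-1/4}\big)\to0.\qquad\square$$

### A.4 Proof of Theorem 5

In each part we bound the success probability under a prior on instances. Let $\nu^0$ have mass $\varepsilon$ at $I$ and be uniform on the other permutations.

**(i)** Use the law $\nu^0$, independent uniform $P_i^*$, and no edges inside $S$. The number $N$ of isolated clean nodes has mean $h(1-p)^{n-1}\to\infty$. Two isolation events have joint probability $(1-p)^{-1}$ times the product of their probabilities. So $N\to\infty$ in probability, by Chebyshev's inequality.

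Given the data, the permutations at these nodes are independent and uniform. The conditional success probability is therefore at most $k(m!)^{1-N}$.

**(ii)** Fix a transposition $\sigma$. Let $Z_{ij}$ have mass $\varepsilon$ at $I$, mass $b$ at $\sigma$, and mass $(1-\varepsilon-b)/(m!-2)\le b$ at each other permutation. Set $P_j^*=I$ on $H$, and choose the $P_i^*\in\{I,\sigma\}$ independently and uniformly on $S$. Put no edges inside $S$.

This gives $s$ independent binary testing problems. If $\pi$ is the Bayes error of one of them, the success probability is at most $k(1-\pi)^s$.

We bound $\pi$ by the classical tilting argument of Shannon, Gallager and Berlekamp. Let $\mathbb P_0,\mathbb P_1$ be the two laws of the $h$ observations at a superspreader, counting an absent edge as an observation. In each coordinate they differ by exchanging the masses $p\varepsilon$ and $pb$. With $\gamma=(\sqrt\varepsilon-\sqrt b)^2$, this gives $\sum\sqrt{\mathbb P_0\mathbb P_1}=(1-p\gamma)^h$. Note that $p\gamma\le(\log n)/(\alpha n)\to0$.

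Let $\mathbb P_*$ be the law proportional to $\sqrt{\mathbb P_0\mathbb P_1}$, and let $L=\log(\mathbb P_0/\mathbb P_1)$. Under $\mathbb P_*$, the variable $L$ is a sum of independent symmetric terms, so
$$\mathbb E_*L^2=\frac{2hp\sqrt{\varepsilon b}\,\log^2(\varepsilon/b)}{1-p\gamma}\le\frac{8hp\gamma}{1-p\gamma}=O(\log s).$$
Here we used $\log(x/y)\le(x-y)/\sqrt{xy}$ with $x=\sqrt\varepsilon$ and $y=\sqrt b$. By Jensen's inequality,
$$\pi=\tfrac12\sum\min(\mathbb P_0,\mathbb P_1)=\tfrac12(1-p\gamma)^h\,\mathbb E_*e^{-|L|/2}\ge s^{-(1-\delta)-o(1)}.$$
Hence $s\pi\to\infty$ and $k(1-\pi)^s\to0$.

**(iii)** Take disjoint sets $H_1,\dots,H_{k+1}$ of size $h$. The remaining set $H_0$ has at least $k$ nodes. So we can choose distinct tuples $(R_{l,i})_{i\in H_0}$ of permutations, for $l=1,\dots,k+1$.

Draw $G(n,p)$ and generate independent measurements as follows, where $l,l'\ge1$:

- inside any one of the sets, $\tilde X_{ij}=I$;
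- between $H_l$ and $H_{l'}$ with $l\ne l'$, $\tilde X_{ij}\sim\nu^0$;
- for $i\in H_0$ and $j\in H_l$, $R_{l,i}^\top\tilde X_{ij}\sim\nu^0$.

The law $\nu^0$ is invariant under inversion. So for every $l\ge1$ this is a valid instance with clean set $H_l$, with $P_i^*=R_{l,i}$ on $H_0$ and $P_i^*=I$ elsewhere. The adversary supplies all edges that avoid $H_l$.

These $k+1$ instances have the same data distribution, and no solution is exact for two of them. Their success probabilities therefore sum to at most $k$. $\square$

### A.5 Proof of Corollary 6

The constant $\gamma=(\sqrt\varepsilon-\sqrt b)^2$ lies in $(0,1/2]$. If $p\ge(1+\delta)p^*$, then $hp/2\ge hp\gamma\ge(1+\delta)\log s$ and $hp\gamma\to\infty$. So Theorem 4(a) applies with $\rho=1/2$ and with $\delta/2$ in place of $\delta$.

If $p\le(1-\delta)p^*$, split the values of $n$ according to which term attains the maximum in (1). For the first term, apply Theorem 5(i). For the second, $\log s\ge\alpha\gamma\log n\to\infty$, so Theorem 5(ii) applies. $\square$
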